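# Flatness of convex functions and the speed of the proximal point algorithm on Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, every nonempty closed convex set is the set of weak sharp minima of a continuous convex function. We show that this fails on Banach spheres. Let $C$ be a closed spherically convex set contained, together with a uniform neighbourhood, in an admissible closed spherically convex subset of the unit sphere of a uniformly smooth and uniformly convex space. For each $p\ge1$, we characterise when $C$ is the set of minimisers of a lower semicontinuous spherically convex function which is bounded near $C$ and grows at least like the $p$-th power of the distance to $C$. If $C$ lies in a hyperplane through the origin and has angular radius $\theta$, the condition is $p\ge\sec\theta$. We deduce a criterion for local one-step termination of the proximal point algorithm and, under power type convexity of the norm, a sharp polynomial lower bound for its error near large flat solution sets. For geodesically convex functions on Hilbert spheres, the threshold $\sec\theta$ becomes $\pi^2/(\pi^2-4\theta^2)$.

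*Keywords:* Banach sphere, spherically convex function, weak sharp minima, error bound, proximal point algorithm

*2010 MSC:* 47J25, 52A55, 90C25

## 1. Introduction

Let $f$ be a convex function on a Hilbert space with a nonempty set $C$ of minimisers. The speed of the proximal point algorithm is governed by error bounds of the form
$$f(y)-\min f\ge\alpha\,d(y,C)^p;\tag{1.1}$$
see [4]. If (1.1) holds with $p=1$ and $\alpha>0$, then $C$ is called a set of weak sharp minima [5]. Ferris proved the following:

**Theorem 1.1** (Ferris [6]). *If a proper lower semicontinuous convex function on $\mathbb R^m$ has a set of weak sharp minima, then the proximal point algorithm with step sizes bounded away from zero reaches a minimiser in finitely many steps.*

Weak sharp minima on Riemannian manifolds were characterised in [12], and Theorem 1.1 was extended to Hadamard manifolds in [1]. In Hilbert spaces and Hadamard manifolds, (1.1) places no restriction on a closed convex set $C$, since $d(\cdot,C)$ is itself convex.

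Kimura and Sudo [10, 11] developed convex analysis on unit spheres of Banach spaces and introduced resolvents $R_{rf}$ of spherically convex functions. The following convergence theorem was obtained recently:

**Theorem 1.2** (Sudo [13]). *Let $E$ be uniformly smooth and uniformly convex, and let $X$ be a nonempty admissible closed spherically convex subset of its unit sphere. Assume that $JX$ is spherically convex and that the duality mapping $J$ is sequentially delta-continuous on $X$. Let $f$ be a proper lower semicontinuous spherically convex function on $X$ having a minimiser. If $r_n>0$ and $\sum_n r_n=\infty$, then every sequence generated by $x_{n+1}=R_{r_nf}x_n$ delta-converges to a minimiser of $f$.*

We ask whether, on a Banach sphere, the solution set alone limits the speed of this algorithm, whatever the objective function is. It does. If $b\neq0$ belongs to the closed *linear* convex hull of the minimisers, then $f$ is flat to order $1/\|b\|$ at $b/\|b\|$ (Theorem 3.2). Our main result, Theorem 3.4, shows that this is the only obstruction to (1.1). For sets $C$ with a uniform neighbourhood in $X$ and functions bounded near $C$, it gives a necessary and sufficient condition for each $p\ge1$, endpoint exponents included. Section 4 applies these results to the algorithm. Section 5 shows that the phenomenon persists, with a different threshold, for geodesically convex functions on Hilbert spheres.

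The results of [1, 4, 5, 6, 12] concern error bounds for a given function. The closest work we know on prescribing the minimisers is that of Kendall [9], who constructed convex functions vanishing exactly on the diagonal of the square of a small hemisphere. We are not aware of an earlier determination of the possible exponents for a given set, even on a round sphere.

## 2. Preliminaries

Throughout, $E$ is a real uniformly smooth and uniformly convex Banach space with unit sphere $S_E$ and duality mapping $J$; see [14]. We write $d$ for the norm distance, $a_+=\max\{a,0\}$, and $[w]=w/\|w\|$ for $w\ne0$. Note that $\|[w]-y\|\le2\|w-y\|$ for $y\in S_E$.

For $x,y\in S_E$ and $h\in S_{E^*}$, put
$$\rho(y,h)=\arccos\langle y,h\rangle,\qquad D(y,x)=1-\langle y,Jx\rangle .$$
Then
$$\max\{2-\|x+y\|,\ 2-\|Jx+Jy\|\}\le D(y,x)\le\|x-y\|.$$
Hence $\|x-y\|$ and $\|Jx-Jy\|$ tend to $0$ uniformly as $D(y,x)\to0$.

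We use the terminology of [10, 11, 13]. For $y\neq-x$ and $t\in[0,1]$, let $tx\oplus(1-t)y=[tx+(1-t)y]$. A subset of $S_E$ is spherically convex if it is stable under this operation. It is admissible if $\langle x,Jy\rangle>0$ for all its points $x,y$.

We fix a nonempty admissible closed spherically convex set $X\subset S_E$. A function $f\colon X\to\,]-\infty,\infty]$ is spherically convex if
$$f(tx\oplus(1-t)y)\le tf(x)+(1-t)f(y)$$
for $x,y\in X$ and $t\in\,]0,1[$. Let $\Gamma(X)$ be the class of proper lower semicontinuous spherically convex functions whose set $\operatorname{Min}f$ of minimisers is nonempty. **We always normalise $\min f=0$.**

**Theorem 2.1** (Kimura–Sudo [11]). *For $f\in\Gamma(X)$, $r>0$ and $x\in X$, the function $rf-\langle\cdot,Jx\rangle$ has a unique minimiser $R_{rf}x$ on $X$.*

We record its optimality condition.

**Lemma 2.2.** *Let $f\in\Gamma(X)$, $z=R_{rf}x$ and $e=Jx-\langle z,Jx\rangle Jz$. Then $\langle z,e\rangle=0$, and*
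$$\langle y,e\rangle\le r\,(f(y)-f(z))\qquad(y\in X),\tag{2.1}$$
$$D(c,z)+rf(z)\le D(c,x)\qquad(c\in\operatorname{Min}f).\tag{2.2}$$

*Proof.* Put $z_t=ty\oplus(1-t)z$. Its derivative at $t=0$ is $y-\langle y,Jz\rangle z$. Hence
$$t\langle y,e\rangle+o(t)=\langle z_t-z,Jx\rangle\le r\,(f(z_t)-f(z)),\tag{2.3}$$
and spherical convexity gives (2.1). Taking $y=c$ and using $\langle z,Jx\rangle\langle c,Jz\rangle\le\langle c,Jz\rangle$, we obtain (2.2). □

For a nonempty set $A\subset X$, we define its radius by
$$\operatorname{rad}A=\inf_{h\in S_{E^*}}\sup_{y\in A}\rho(y,h),$$
and we put $\operatorname{rad}\emptyset=0$. If $b$ is the element of least norm of $\overline{\operatorname{conv}}\,A$, then
$$\cos\operatorname{rad}A=\|b\|,\tag{2.4}$$
and the infimum is attained. Indeed, $\inf_{y\in A}\langle y,h\rangle\le\|b\|$ for all $h\in S_{E^*}$. Equality holds for $h=J[b]$ if $b\ne0$, and for any $h\in JX$ if $b=0$.

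Let $C$ be a nonempty closed spherically convex subset of $X$. Then $K_C=\{\lambda c\mid\lambda\ge0,\ c\in C\}$ is a closed convex cone. Put
$$C^\circ=\{g\in S_{E^*}\mid\langle c,g\rangle\le0\text{ for all }c\in C\},\qquad C(g,s)=\{c\in C\mid\langle c,g\rangle\ge-s\}.$$
If $y\notin K_C$ and $w$ is its nearest point in $K_C$, then $g=J[y-w]$ satisfies
$$g\in C^\circ,\qquad\langle w,g\rangle=0,\qquad\langle y,g\rangle=\|y-w\|.\tag{2.5}$$
Consequently, for $y\in S_E$,
$$\tfrac12d(y,C)\le d(y,K_C)=\sup_{g\in C^\circ}\langle y,g\rangle_+\le d(y,C).\tag{2.6}$$

Let $U_\eta(C)=\{y\in S_E\mid d(y,C)\le\eta\}$. We say that such a set $C$ is *well inside* $X$ if $U_\eta(C)\subset X$ for some $\eta\in\,]0,1]$. In this case $\operatorname{rad}C<\pi/2$. Indeed, for $c\in C$ and $x\in X$ we have $[c-\eta x/2]\in X$, and hence $\langle c,Jx\rangle\ge\eta/2$.

A function is *bounded near* $C$ if it is bounded on some $U_\eta(C)\subset X$. This requirement excludes the indicator function of $C$, which satisfies (1.1) trivially.

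**Definition 2.3.** Let $C$ be well inside $X$ and $p\ge1$. We say that $C$ *admits the exponent* $p$ if some $f\in\Gamma(X)$, bounded near $C$ and with $\operatorname{Min}f=C$, satisfies (1.1) on $X$ for some $\alpha>0$.

## 3. Growth of spherically convex functions

We begin with Jensen's inequality. It does not follow by the usual induction, because normalisation changes the weights. An inequality of this kind for spherically convex functions is due to Guo and Peng [7]; we give a short proof in our setting.

**Lemma 3.1.** *Let $f\in\Gamma(X)$, and let $b=\sum_{i=1}^m\lambda_iy_i$ be a convex combination of points of $X$ with positive weights. Then $f([b])\le\sum_i\lambda_if(y_i)$.*

*Proof.* We may assume that every $f(y_i)$ is finite. Then $u=[b]$ satisfies $f(u)<\infty$, since the effective domain of $f$ is spherically convex. Let $z_r=R_{rf}u$. Averaging (2.1) over the $y_i$ gives
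$$r\Big(\sum_i\lambda_if(y_i)-f(z_r)\Big)\ge\|b\|\big(1-\langle z_r,Ju\rangle\langle u,Jz_r\rangle\big)\ge0 .$$
By minimality, $D(z_r,u)\le rf(u)$, so $z_r\to u$ as $r\to0$. Lower semicontinuity completes the proof. □

**Theorem 3.2.** *Let $f\in\Gamma(X)$ and $0\ne b\in\overline{\operatorname{conv}}\operatorname{Min}f$. Then*
$$f\big(ty\oplus(1-t)[b]\big)\le t^{1/\|b\|}f(y)$$
*for all $y\in X$ and $t\in\,]0,1[$.*

*Proof.* By Lemma 3.1 and lower semicontinuity,
$$f([\lambda z+\mu b])\le\frac{\lambda}{\lambda+\mu}f(z)\qquad(z\in X,\ \lambda,\mu>0).$$
For $\sigma\ge1$, put $w_\sigma=y+(\sigma-1)[b]$, so that $\|w_\sigma\|\le\sigma$. For $\kappa>1$, we have
$$w_{\kappa\sigma}=\|w_\sigma\|\,[w_\sigma]+\frac{(\kappa-1)\sigma}{\|b\|}\,b,$$
and therefore
$$f([w_{\kappa\sigma}])\le\Big(1+\frac{\kappa-1}{\|b\|}\Big)^{-1}f([w_\sigma]).$$
Apply this $N$ times, starting from $\sigma=1$, with $\kappa=t^{-1/N}$. We have $[w_{1/t}]=ty\oplus(1-t)[b]$, and the accumulated factor tends to $t^{1/\|b\|}$ as $N\to\infty$. □

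It follows that a resolvent can enter $\operatorname{Min}f$ from the effective domain only at an extreme point.

**Corollary 3.3.** *Let $f\in\Gamma(X)$ and $f(x)<\infty$. If $z=R_{rf}x$ equals $sc\oplus(1-s)c'$ for distinct $c,c'\in\operatorname{Min}f$ and $s\in\,]0,1[$, then $x=z$.*

*Proof.* Since $\|sc+(1-s)c'\|<1$, Theorem 3.2 shows that the right-hand side of (2.3), with $y=x$, is $o(t)$. Hence $1-\langle z,Jx\rangle\langle x,Jz\rangle=\langle x,e\rangle\le0$, which forces $x=z$. □

We now prove the main theorem.

**Theorem 3.4.** *Let $C$ be well inside $X$ and $p\ge1$. Then $C$ admits the exponent $p$ if and only if*
$$S:=\sup_{g\in C^\circ}\sum_{k=0}^\infty\big(\sec\operatorname{rad}C(g,2^{-k})-p\big)_+<\infty .\tag{3.1}$$

*Proof.* Put $P=\max\{p,\sec\operatorname{rad}C\}$. For a given $g\in C^\circ$, write $p_k=\sec\operatorname{rad}C(g,2^{-k})$. The sequence $\{p_k\}$ is nonincreasing and lies in $[1,P]$.

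*Necessity.* Let $f$ satisfy (1.1), with $f\le B$ on $U_\eta(C)\subset X$ and $\eta\le1$. Choose $m\in\mathbb N$, independently of $g$, such that $\sigma=2^{-m}\le\eta/(16P)$. Fix $g\in C^\circ$, and let $n\ge1$ be such that $p_{m+2j}>p$ for $0\le j<n$. The corresponding slices $C(g,\sigma4^{-j})$ are then nonempty.

Take $c\in C(g,\sigma)$ and $v\in S_E$ with $\langle v,g\rangle=1$, and put $y_0=[c+\eta v/2]$. Then $f(y_0)\le B$ and $\langle y_0,g\rangle\ge\eta/4$. Let $b_j$ be the element of least norm of $\overline{\operatorname{conv}}\,C(g,\sigma4^{-j})$, and define
$$y_{j+1}=\tfrac12y_j\oplus\tfrac12[b_j],\qquad a_j=2^j\langle y_j,g\rangle .$$
By (2.4) and Theorem 3.2,
$$f(y_{j+1})\le2^{-p_{m+2j}}f(y_j).$$
Also, $\langle[b_j],g\rangle\ge-P\sigma4^{-j}$. Hence $a_{j+1}\ge a_j-P\sigma2^{-j}$ whenever the right-hand side is nonnegative. By induction, $a_n\ge\eta/4-2P\sigma\ge\eta/8$. Now (1.1) and (2.6) give
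$$\alpha\,(2^{-n}\eta/8)^p\le f(y_n)\le B\,2^{-\sum_{j<n}p_{m+2j}} .$$
Thus $\sum_{j<n}(p_{m+2j}-p)$ is bounded independently of $n$ and $g$. Since $\{p_k\}$ is nonincreasing and bounded by $P$, (3.1) follows.

*Sufficiency.* Fix $g\in C^\circ$. Choose $h_k\in S_{E^*}$ such that $\langle c,h_k\rangle\ge1/p_k$ on $C(g,2^{-k})$. Define step functions on $]0,1/2]$ by
$$h(s)=h_k,\qquad\beta(s)=\frac1{\max\{p_k,p\}}\qquad\text{for }s\in I_k=\,]2^{-k-2},2^{-k-1}],\ k\ge0.$$
Then $\beta$ is nonincreasing and $1/P\le\beta\le1$. For $0<t\le1/2$, put
$$H(t)=\int_0^th(s)\,ds,\qquad\psi(t)=\int_0^t\beta(s)\,ds,\qquad\Phi(t)=\exp\Big(-\int_t^{1/2}\frac{ds}{\psi(s)}\Big).$$
We have $0<\Phi\le1$ and $\Phi'=\Phi/\psi$. Away from the endpoints of the $I_k$, we also have $\Phi''=\Phi(1-\beta)/\psi^2\ge0$. Since $\psi(s)\ge s\beta(s)$, on $I_k$ we obtain $1/\psi(s)\le(p+(p_k-p)_+)/s$. Therefore,
$$\Phi(t)\ge2^{-S}(2t)^p.\tag{3.2}$$

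For $w\in E$, define
$$u_w(t)=\langle w,g-H(t)\rangle,\qquad\ell_w(t)=\Phi(t)+\Phi'(t)u_w(t).$$
Let $Q_g$ be the closed half-space $\{w\mid u_w(1/2)\le0\}$, and put
$$F_g(w)=\sup_{0<t\le1/2}\ell_w(t)_+\quad(w\in Q_g),\qquad F_g(w)=\infty\quad(w\notin Q_g).$$
Since $\ell_w(t)$ is continuous and affine in $w$, the function $F_g$ is convex and lower semicontinuous on $E$. We establish three further properties.

(a) *$F_g=0$ on $C$, and $U_{1/(3P)}(C)\subset Q_g$.*

Let $c\in C$ and $\delta=-\langle c,g\rangle\ge0$. If $s\in I_k$ and $s\ge\delta/2$, then $c\in C(g,2^{-k})$, so $\langle c,h(s)\rangle\ge\beta(s)$. For the remaining $s$, we have $\langle c,h(s)\rangle\ge\beta(s)-2$. Integration gives $\langle c,H(t)\rangle\ge\psi(t)-\delta$, that is,
$$u_c(t)\le-\psi(t).$$
Hence $\ell_c\le0$ and $u_c(1/2)\le-1/(2P)$. Since $\|g-H(1/2)\|\le3/2$, (a) follows.

(b) *$F_g\le1$ on $Q_g\cap S_E$, and $F_g$ is spherically convex on $X$.*

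Let $y\in Q_g\cap S_E$. Away from the endpoints of the $I_k$,
$$\ell_y'(t)=\Phi'(t)\big(1-\langle y,h(t)\rangle\big)+\Phi''(t)u_y(t).$$
This is nonnegative wherever $u_y\ge0$. If $u_y(t)>0$, then $u_y$ has a first zero $t'\in\,]t,1/2]$, and $\ell_y(t)\le\ell_y(t')$. So the supremum defining $F_g(y)$ may be restricted to those $t$ for which $u_y(t)\le0$. For such $t$ and $0<\lambda\le1$, we have
$$\ell_y(t)\le\Phi(t)\le1,\qquad\ell_y(t)\le\ell_{\lambda y}(t).$$
Thus $F_g(y)\le1$ and $F_g(y)\le F_g(\lambda y)$. The latter inequality also holds for $y\notin Q_g$, since $Q_g$ is a cone. Hence $F_g([w])\le F_g(w)$ whenever $0<\|w\|\le1$. Together with the convexity of $F_g$, this proves (b).

(c) *$F_g(y)\ge2^{-S}(2\langle y,g\rangle_+)^p$ for $y\in S_E$.*

We may assume that $y\in Q_g$ and $a=\langle y,g\rangle>0$. Then $a\le\|H(1/2)\|\le1/2$, and $u_y(a)\ge0$ because $\|H(a)\|\le a$. Hence $F_g(y)\ge\ell_y(a)\ge\Phi(a)$, and (3.2) applies.

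Finally, let $f=\sup_{g\in C^\circ}F_g$ on $X$. By (a) and (b), $f$ belongs to $\Gamma(X)$, vanishes on $C$, and is at most $1$ near $C$. By (c) and (2.6), $f\ge2^{-S}d(\cdot,C)^p$. □

**Corollary 3.5.** *Let $C$ be well inside $X$ and $p\geq1$.*

(i) *If $C$ admits the exponent $p$, then $p\ge\sec\operatorname{rad}(C\cap\ker g)$ for all $g\in C^\circ$.*

(ii) *If $C$ lies in a closed hyperplane through the origin, then $C$ admits the exponent $p$ if and only if $p\ge\sec\operatorname{rad}C$.*

(iii) *$C$ admits the exponent $1$ if and only if*
$$\sup_{g\in C^\circ}\sum_{k=0}^\infty\big(\operatorname{rad}C(g,2^{-k})\big)^2<\infty .\tag{3.3}$$

*Proof.* Since $C\cap\ker g\subset C(g,s)\subset C$, assertions (i) and (ii) follow from (3.1). For (iii), note that $\sec\theta-1$ is comparable to $\theta^2$ on $[0,\operatorname{rad}C]$. □

**Example 3.6.** By (i), no $g\in C^\circ$ can vanish at two points of a set admitting the exponent $1$. Strict convexity is nevertheless insufficient. In Euclidean $\mathbb R^3$, let $C=\{[(u,v,1)]\mid(u,v)\in\Omega\}$, where $\Omega$ is a small strictly convex compact set given near the origin by $v\ge e^{-1/u^2}$. For $g=(0,-1,0)$ and large $k$, the slice $C(g,2^{-k})$ contains the two points with $v=2^{-k}$ and $u=\pm(k\log2)^{-1/2}$. Its squared radius is at least a constant multiple of $1/k$, so (3.3) fails.

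## 4. Proximal point algorithm

In this section, we assume neither the spherical convexity of $JX$ nor the delta-continuity of $J$. The first two results combine Theorem 3.4 with spherical versions of familiar links between error bounds and proximal steps; compare [4, 6].

**Theorem 4.1.** *Let $C$ be well inside $X$. Then (3.3) holds if and only if there are $\eta>0$ and $f\in\Gamma(X)$, bounded near $C$ and with $\operatorname{Min}f=C$, such that $R_fx\in C$ for all $x\in U_\eta(C)\subset X$.*

*Proof.* Assume (3.3), and take $f$ satisfying (1.1) with $p=1$. Let $z=R_fx$, and let $e$ be as in Lemma 2.2. For $c\in C$, (2.1) gives $f(z)\le\langle z-c,e\rangle$. Hence
$$\alpha\,d(z,C)\le\|e\|\,d(z,C).$$
By minimality, $D(z,x)\le\inf_{c\in C}D(c,x)\le d(x,C)$. Since $\|e\|\le\|Jx-Jz\|+D(z,x)$, we have $\|e\|<\alpha$ whenever $d(x,C)$ is small enough. Then $z\in C$.

Conversely, let $f$ and $\eta$ be given. For $y\in X\setminus C$, take $w$ and $g$ as in (2.5). We have $w\ne0$, since otherwise $g=Jy$ would be positive on $C$. Put $c=[w]$ and $x=J^{-1}[Jc+\tau g]$, where $0<\tau<1$. Since $D(c,x)\le\tau$, we can fix $\tau$, independently of $y$, so that $x\in U_\eta(C)$.

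The point $c$ is the unique maximiser of $\langle\cdot,Jx\rangle$ on $C$. As $R_fx\in C$, it follows that $R_fx=c$ and $e=\tau g/\|Jc+\tau g\|$. By (2.1) and (2.6),
$$f(y)\ge\frac\tau2\,d(y,K_C)\ge\frac\tau4\,d(y,C).$$
Thus $C$ admits the exponent $1$. □

**Theorem 4.2.** *Let $E$ be a Hilbert space and $C$ well inside $X$. Then (3.1) holds with $p=2$ if and only if there are $\kappa\in\,]0,1[$ and $f\in\Gamma(X)$, bounded near $C$ and with $\operatorname{Min}f=C$, such that*
$$d(R_fx,C)\le\kappa\,d(x,C)\qquad(x\in X).$$
*In particular, no such $f$ exists if $\operatorname{rad}(C\cap\ker g)>\pi/3$ for some $g\in C^\circ$.*

*Proof.* Here $D(y,x)=\|x-y\|^2/2$. If (1.1) holds with $p=2$, then (2.2) gives $(1+2\alpha)\,d(R_fx,C)^2\le d(x,C)^2$. Conversely, minimality of $R_fx$ gives
$$f(x)\ge\tfrac12\|x-R_fx\|^2\ge\tfrac12(1-\kappa)^2d(x,C)^2.$$
Now apply Theorem 3.4 and Corollary 3.5. □

The next theorem bounds the speed of individual sequences, for arbitrary step sizes. We assume that, for some $q\ge2$ and $\gamma>0$,
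$$\|x-y\|^q\le\gamma D(y,x)\qquad(x,y\in S_E).\tag{4.1}$$
This holds if the modulus of convexity of $E$ is of power type $q$; for example, it holds in $l^q$ and $L^q$.

**Theorem 4.3.** *Assume (4.1). Let $f\in\Gamma(X)$, and suppose that $C=\operatorname{Min}f$ lies in a closed subspace $M$. Let $c_0$ be an interior point of $C$ relative to $S_E\cap M$, and suppose that $f$ is defined and bounded on a neighbourhood of $c_0$ in $S_E$. Let $p>q$ satisfy $p\cos\operatorname{rad}C\le1$.*

*Then there are a neighbourhood $V\subset X$ of $c_0$ in $S_E$ and $A>0$ with the following property. For all $x_1\in V\setminus C$ and all positive $r_n$, the sequence $x_{n+1}=R_{r_nf}x_n$ satisfies*
$$D_{n+1}\ge\Big(D_1^{-(p-q)/q}+A\sum_{k=1}^nr_k\Big)^{-q/(p-q)},\qquad\text{where }D_n=\inf_{c\in C}D(c,x_n).$$

*Proof.* By (2.4) and convexity, there is $b\in\overline{\operatorname{conv}}\,C$ with $\|b\|=1/p$. Choose $\eta\in\,]0,1/4]$ and $B>0$ such that $\|w-c_0\|\le2\eta$ implies $[w]\in X$ and $f([w])\le B$, and also $[w]\in C$ if $w\in M$.

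We first show that
$$f(y)\le L\,d(y,M)^p\qquad(y\in S_E,\ \|y-c_0\|\le\eta^2/2),\tag{4.2}$$
where $L=B(2/\eta^2)^p$. We may assume that $\delta=d(y,M)>0$. Write $y=m+\delta v$ with $m\in M$ and $v\in S_E$. Put
$$y'=[c_0+\eta v],\qquad t=\frac{\delta\,\|c_0+\eta v\|}{\eta^2}<1.$$
Then
$$y=\eta\big(ty'+(1-t)[b]\big)+m',\qquad m'=m-\frac\delta\eta c_0-\eta(1-t)[b]\in M.$$
Since $\|m'-c_0\|\le\eta^2+\eta/2+\eta\le2\eta$, we have $[m']\in C$. Thus $y$ is a spherical convex combination of $ty'\oplus(1-t)[b]$ and a minimiser. Theorem 3.2 gives $f(y)\le t^pB$, which proves (4.2).

By (2.2) and (4.1), $\|x_n-c_0\|^q\le\gamma\|x_1-c_0\|$. We may therefore choose $V$ so that $\|x_n-c_0\|<\eta^2/6$ for all $n$. Fix $n$, write $x=x_n$, $z=x_{n+1}$ and $r=r_n$, and let $e$ be as in Lemma 2.2.

For $d(z,M)<\delta<\eta^2/6$ and $v\in S_E$, apply (2.1) and (4.2) to $y=[z+\delta v]$. Since $d(y,M)\le3\delta$, we obtain $\delta\langle v,e\rangle\le2rL(3\delta)^p$. Hence
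$$\|e\|\le2\cdot3^pL\,r\,d(z,M)^{p-1}.\tag{4.3}$$

Fix $c\in C$, and put $a=D(c,x)$, $a'=D(c,z)$ and $\mu=\langle z,Jx\rangle$. By (2.2), $a'\le a$. Moreover,
$$1-\mu\le1-\mu\langle x,Jz\rangle=\langle x-z,e\rangle .$$
Using this and (4.1), we get
$$a-a'=(1-\mu)\langle c,Jz\rangle+\langle z-c,e\rangle\le\big(\|x-z\|+\|z-c\|\big)\|e\|\le3(\gamma a)^{1/q}\|e\|.$$
Since $d(z,M)\le(\gamma a')^{1/q}$, (4.3) yields
$$a-a'\le A_1r\,a^{1/q}(a')^{(p-1)/q},$$
where $A_1$ depends only on $L,p,q,\gamma$. In particular, $a>0$ implies $a'>0$.

Put $u=a^{1-1/q}$, $u'=(a')^{1-1/q}$ and $\nu=(p-1)/(q-1)>1$. Then $u-u'\le(a-a')a^{-1/q}\le A_1r(u')^\nu$, and so
$$(u')^{1-\nu}-u^{1-\nu}\le(\nu-1)(u')^{-\nu}(u-u')\le(\nu-1)A_1r.$$
Now $u^{1-\nu}=a^{-(p-q)/q}$, and $D(c,x_1)\ge D_1>0$ by (4.1). Summing over the steps and taking the supremum over $c\in C$ completes the proof. □

For instance, on a Hilbert sphere with $r_n=1$ and $\theta=\operatorname{rad}C\in\,]\pi/3,\pi/2[$, every sequence covered by Theorem 4.3 satisfies
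$$d(x_n,C)\ge\text{const}\cdot n^{-1/(\sec\theta-2)}.$$
The exponent in Theorem 4.3 is best possible for all $p>q\ge2$, even under the hypotheses of Theorem 1.2.

**Example 4.4.** Choose $N$ with $N^{1-1/q}>p$. Let $E$ be $\mathbb R^{N+1}$ with the $l^q$ norm and coordinates $y(0),\dots,y(N)$. For $0<\tau<N^{-1/q}$, put
$$X=\{y\in S_E\mid|y(0)|\le y(1)/2,\ \ y(i)\ge\tau/2\text{ for }i\ge1\},$$
$$C=\{y\in S_E\mid y(0)=0,\ \ y(i)\ge\tau\text{ for }i\ge1\}.$$
The sets $X$, $JX$ and $C$ are closed and spherically convex, and $C$ is well inside $X$. The set $X$ is admissible, since $\langle y,Jz\rangle\ge(1-2^{-q})\,y(1)z(1)^{q-1}$ for $y,z\in X$. The mapping $J$ is sequentially delta-continuous by [13, Example 2.3].

By symmetry and (2.4),
$$\cos\operatorname{rad}C=N^{1/q-1}\min_{y\in C}\sum_{i\ge1}y(i)=N^{1/q-1}\big((N-1)\tau+(1-(N-1)\tau^q)^{1/q}\big).$$
This takes every value between $N^{1/q-1}$ and $1$, so we can fix $\tau$ with $\sec\operatorname{rad}C=p$. Corollary 3.5 provides $f$ satisfying (1.1), and Theorem 4.3 applies at $c_0=[(0,1,\dots,1)]$.

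For $x$ near $c_0$, the point $c=[(0,x(1),\dots,x(N))]$ belongs to $C$, and
$$D(c,x)=1-(1-|x(0)|^q)^{1-1/q}\le|x(0)|^q\le d(x,C)^q.$$
For $r_n=1$ and $x_1\notin C$ near $c_0$, (2.2) therefore gives $D_{n+1}+\alpha D_{n+1}^{p/q}\le D_n$. This recursion implies $D_n=O(n^{-q/(p-q)})$, which matches the lower bound.

## 5. Geodesically convex functions

In this section, $E$ is a Hilbert space, so that $\rho$ is the geodesic distance on $S_E$. The proximal point algorithm on CAT(1) spaces [8] deals with functions which are convex along unit speed geodesics. Every $f\in\Gamma(X)$ has this property, since it is midpoint convex and lower semicontinuous. We say that $C$ *admits the geodesic exponent* $p$ if Definition 2.3 holds with geodesic convexity of $f$ in place of spherical convexity.

**Theorem 5.1.** *Let $E$ be a Hilbert space and $C$ well inside $X$.*

(i) *$C$ admits the geodesic exponent $1$ if and only if (3.3) holds.*

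(ii) *Suppose that $C$ lies in a closed hyperplane through the origin, and put*
$$\theta=\operatorname{rad}C,\qquad p_0=\frac{\pi^2}{\pi^2-4\theta^2}.$$
*Then $C$ admits every geodesic exponent $p>p_0$, and no geodesic exponent $p<p_0$.*

The quotient used below is of the same kind as Kendall's function [9]. The cosine barrier and the two-point averaging scheme come from the theory of extremal eigenvalues of the Hessian [2, 3].

*Proof.* (i) Sufficiency follows from Corollary 3.5. For necessity, we modify the first half of the proof of Theorem 3.4. Put $\theta_j=\operatorname{rad}C(g,\sigma4^{-j})$. As long as $\theta_j>0$, replace $[b_j]$ by a point $c_j$ of this slice with $\rho(c_j,y_j)\ge\theta_j/2$. Then $f(y_{j+1})\le f(y_j)/2$. Since $\|y_j+c_j\|\le2\cos(\theta_j/4)$, we also have
$$a_{j+1}\ge(a_j-\sigma2^{-j})\sec(\theta_j/4).$$
Hence $a_n\ge(\eta/8)\prod_{j<n}\sec(\theta_j/4)$, whereas (1.1) gives $\alpha a_n\le B$. Thus $\sum_j\theta_j^2$ is bounded independently of $g$, and (3.3) follows by monotonicity.

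(ii) Take $h\in S_E$ with $\rho(c,h)\le\theta$ on $C$. For $\omega>1$, put $w_\omega=\cos(\omega\rho(\cdot,h))$. Along a unit speed geodesic in the cap $\rho(\cdot,h)<\pi/(2\omega)$, the distance $\varrho$ to $h$ satisfies $\varrho''=(1-\varrho'^2)\cot\varrho$ where $\varrho>0$. Since $\tan\omega\varrho\ge\omega\tan\varrho$, the smooth function $w_\omega$ satisfies
$$w_\omega''\le-\omega^2w_\omega\tag{5.1}$$
along such geodesics.

Let $p>p_0$ and $\omega=\sqrt{p/(p-1)}$. Then we can choose $\theta<\theta'<\pi/(2\omega)$. For $g\in C^\circ$, consider $F_g=\langle\cdot,g\rangle_+^p\,w_\omega^{1-p}$ on the cap $\rho(\cdot,h)\le\theta'$. The function $(a,w)\mapsto a^pw^{1-p}$ is convex and decreasing in $w$, and $\langle\cdot,g\rangle''=-\langle\cdot,g\rangle$ along geodesics. Where $F_g>0$, (5.1) therefore gives
$$F_g''\ge-pF_g+(p-1)\omega^2F_g=0 .$$
As $F_g$ is nonnegative and of class $C^1$, it is geodesically convex. Let $f=\sup_gF_g$ on the part of $X$ in this cap, and $f=\infty$ elsewhere. By (2.6), $f$ has the required properties.

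Now suppose that $C$ admits a geodesic exponent $p<p_0$. Increasing $p$ if necessary, we may assume that $p>1$. Choose $\omega_1$ and $\omega$ with
$$1<\omega_1<\frac\pi{2\theta}<\omega<\sqrt{\frac p{p-1}}.$$
Fix $t>0$ so small that
$$\omega t<\frac\pi4,\qquad\frac\pi{2\omega}+3t<\theta,\qquad(\cos t)^{p/(p-1)}<\cos\omega t.$$
We call $c_+,c_-\in C$ a *pair* for $c\in C$ if $c_++c_-=2(\cos t)c$. Define functions on $C$ by $\phi_0=1$ and
$$\phi_{n+1}(c)=\sup\tfrac12\big(\phi_n(c_+)+\phi_n(c_-)\big),$$
where the supremum is over all pairs for $c$ and is $0$ if there are none. By (5.1) and Sturm comparison, $w_{\omega_1}(c_+)+w_{\omega_1}(c_-)\le2\cos(\omega_1t)\,w_{\omega_1}(c)$. Hence $\phi_n\le K\cos^n(\omega_1t)$, where $K=\sec(\omega_1\theta)$.

Let $f$ satisfy (1.1), with $f\le B$ on $U_\eta(C)\subset X$ and $\eta\le1$. Let $g$ be a unit vector orthogonal to $C$, and put
$$a_n(c)=\frac{\eta\,\phi_n(c)}{2K\cos^nt},\qquad\lambda=\frac{\cos\omega_1t}{\cos t}<1,$$
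so that $a_n\le\eta\lambda^n/2$. We claim that
$$f([c+a_n(c)g])\le B\,\phi_n(c)\prod_{j<n}(1+\lambda^{2j}).\tag{5.2}$$
This is clear for $n=0$, and also when $n\geq1$ and $c$ has no pair. Given a pair for $c$, put $v_\pm=c_\pm+a_n(c_\pm)g$. Then
$$[v_++v_-]=\Big[c+\frac{a_n(c_+)+a_n(c_-)}{2\cos t}\,g\Big].$$
This point lies on the geodesic from $[v_+]$ to $[v_-]$, of length $l<\pi/2$. Its distance $\xi$ from the midpoint satisfies
$$\tan\xi=\frac{\big|\|v_+\|-\|v_-\|\big|}{\|v_+\|+\|v_-\|}\tan\frac l2,$$
so $\xi/l\le\lambda^{2n}/2$. Geodesic convexity gives
$$f([v_++v_-])\le\tfrac12(1+\lambda^{2n})\big(f([v_+])+f([v_-])\big).$$
Taking pairs which approach the supremum and using lower semicontinuity, we obtain (5.2) by induction.

By (1.1), the left-hand side of (5.2) is at least $\alpha(a_n(c)/2)^p$. Consequently, $\phi_n\le K'(\cos t)^{np/(p-1)}$ for some constant $K'$. With $\kappa=\omega t$, the function $W=\sum_{n\ge0}\phi_n/\cos^n\kappa$ is therefore bounded on $C$. It satisfies $W\ge1$ and, for every pair,
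$$W(c_+)+W(c_-)\le2(\cos\kappa)W(c).\tag{5.3}$$

Choose $c_0\in C$ with $W(c_0)>\sup W-\sin\kappa$, and put $m=1+\lceil\pi/(2\kappa)\rceil$. Since $mt<\theta$, the set $C$ contains a geodesic of length $mt$ starting at $c_0$. Let $c_0,\dots,c_m$ be its points at spacing $t$, and put $\chi_j=\sin((m-j)\kappa)$. These numbers are nonnegative, and $\chi_0\le\chi_1$. Multiply (5.3) at $c_j$ by $\chi_j$ and sum over $1\le j<m$. The interior terms cancel, leaving
$$(\sin\kappa)W(c_m)\le\chi_0W(c_1)-\chi_1W(c_0)\le\chi_0\big(W(c_1)-W(c_0)\big)<\sin\kappa.$$
This contradicts $W\ge1$. □

By Euler's product for the cosine, $p_0<\sec\theta$ for $0<\theta<\pi/2$. Thus the two notions of convexity allow different exponents.

## 6. Conclusion

For sets well inside an admissible domain, we determined exactly which error bound exponents can be realised by lower semicontinuous spherically convex functions bounded near their minimisers. The norm enters the criterion only through the radii of the slices of the solution set. The same geometry decides whether the proximal point algorithm can terminate locally in one step and, on Hilbert spheres, whether it can contract the distance to the solution set uniformly. Under the hypotheses of Theorem 4.3, it forces a polynomial lower bound on the error, which Example 4.4 attains.

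For geodesically convex functions on Hilbert spheres, we obtained the full criterion for $p=1$ and the threshold for sets in a hyperplane. We have not obtained an analogue of (3.1) for that class when $p>1$.
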